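# When can gradient clipping overcome label noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the derivative of the cross-entropy, while leaving the sigmoid link untouched, yields a bounded "partially Huberised" loss that copes well with noisy labels. Such losses are non-convex and are known to underfit, and their robustness guarantees typically concern minimisers that training may never find. We analyse what stochastic gradient descent (SGD) actually finds. For kernel models and wide two-layer networks, under arbitrary bounded instance-dependent (Massart) noise, we prove that underfitting is *all or nothing*: after polynomially many steps, each connected piece of a class is classified almost entirely correctly or almost entirely incorrectly. If both classes are connected and the noise bound is below the frequency of the rarer observed label, SGD with label-balanced sampling reaches the *Bayes-optimal* error in polynomial time. The bounds have no explicit dependence on the dimension, and the classes may be curved and may touch. Standard gradient clipping fails in the same setting. Moreover, no efficient statistical query algorithm can tolerate a higher noise bound, or handle two pieces per class.

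## 1 Introduction: robustness versus trainability

Menon et al. (2020) asked whether gradient clipping mitigates label noise. They showed that for linear models, standard clipping amounts to using another convex loss, and so inherits the fragility identified by Long & Servedio (2010). They then proposed clipping only the base loss inside the softmax cross-entropy. The resulting *partially Huberised* loss has a threshold $\tau$ that interpolates between the linear loss and the cross-entropy. They hypothesised that an intermediate $\tau$ retains both the robustness of the former and the informative gradients of the latter.

Their guarantee bounds the noisy excess risk of the clean risk minimiser by a constant. It leaves open whether *training* with this loss produces an accurate classifier. The concern is a real one, since robust losses often underfit badly (Zhang & Sabuncu, 2018; Ma et al., 2020). Further, with instance-dependent noise, reaching the Bayes error is intractable for statistical query algorithms even for halfspaces (Chen et al., 2020). A positive answer must therefore identify the structure in the data that robust losses exploit.

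We show that this structure is *connectivity*. Our contributions are:

(a) we prove that SGD on the partially Huberised loss expels the decision boundary from every connected piece of either class, at a polynomial rate (Theorems 5, 6). Underfitting thus consists of losing whole pieces.

(b) we deduce that two connected classes are learned to Bayes-optimal error in polynomial time under Massart noise (Theorem 7, Corollary 8). To our knowledge, earlier guarantees of this kind in high dimension concern halfspaces under log-concave or similarly well-spread marginals. Ours covers any Lipschitz feature map and wide two-layer networks, with a landscape analogue beyond the kernel regime (Proposition 9).

(c) we show that the conditions are sharp. Standard clipping fails on connected classes, as does any $\tau$ above our range (Proposition 2). Raising the noise bound, or allowing two pieces per class, defeats all efficient statistical query algorithms (Theorem 10).

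The mechanism is as follows. After clipping, the noisy labels at a point never outweigh the clean ones, so every point pulls the parameters towards the true classifier. The pull is concentrated near the current decision boundary. As for the perceptron, such updates increase the correlation with the target faster than they increase the norm, so they must die out. But they cannot die out while the boundary cuts through a connected class.

## 2 Background and related work

**Learning under label noise.** Instances are drawn from a distribution $\mu$ on a metric space $\mathcal X$, and have clean labels $y^*(x)\in\{\pm1\}$. The observed label $y$ equals $-y^*(x)$ with probability $\rho(x)\le\rho<1/2$. The function $\rho(\cdot)$ is unknown and otherwise arbitrary (Massart & Nédélec, 2006); the noise is *symmetric* if it is constant. For a score $s\colon\mathcal X\to\mathbb R$, with $\operatorname{sign}(0)=1$, let

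$$\operatorname{err}(s)\doteq\mu(\operatorname{sign}s\ne y^*),\qquad q\doteq\min\{\mathbb P(y=1),\mathbb P(y=-1)\}.$$

Since $y^*$ is the Bayes classifier, $\operatorname{err}(s)$ also bounds the excess error on noisy labels.

**Gradient clipping.** Let $\sigma$ be the sigmoid. Standard per-example clipping rescales the gradient of the logistic loss $-\log\sigma(ys(x))$ to have norm at most a threshold. For linear models, it is closely related to the convex *Huberised* logistic loss. *Composite loss-based* (CL) clipping (Menon et al., 2020) instead caps the derivative of $-\log u$ in magnitude at $\tau\ge1$. It minimises $R(s)\doteq\mathbb E\,\varphi_\tau(\sigma(ys(x)))$, where

$$\varphi_\tau(u)\doteq\begin{cases}1+\log\tau-\tau u&\text{if }u\le1/\tau\\-\log u&\text{else.}\end{cases}$$

We study SGD from $\theta_0=0$, with a fresh noisy example at each step:

$$\theta_{t+1}=\theta_t+\eta\,\psi\big(y_ts_{\theta_t}(x_t)\big)\,y_t\nabla s_{\theta_t}(x_t).\tag{1}$$

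Here $\nabla$ is the gradient in $\theta$, and $-\psi$ is the derivative of the margin loss. For CL-clipping,

$$\psi(z)=\sigma(z)\,\sigma(-z)\cdot\min\{1/\sigma(z),\tau\}.\tag{2}$$

**Connectivity.** A finite measure $\nu$ has *conductance* at least $h$ if for every 1-Lipschitz $F$ and all $t<t'$,

$$\nu(t<F<t')\ge h\,(t'-t)\cdot\min\{\nu(F\le t),\nu(F\ge t')\}.\tag{3}$$

This Cheeger inequality says that no low-density band splits $\nu$ in two. A log-concave measure on a set of diameter $D$ has conductance at least $1/D$ (Lovász & Simonovits, 1993). The standard Gaussian has conductance at least $\sqrt{2/\pi}$ in every dimension, by Gaussian isoperimetry (Borell, 1975). Directly from (3), pushing $\nu$ forward by a $\Lambda$-Lipschitz map loses at most a factor $\Lambda$. The same is true of multiplying $\nu$ by a density whose values lie within a factor $\Lambda$ of each other.

## 3 Gradient clipping and connected classes

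We first describe our models and distributions. We then show that connectivity does not rescue standard clipping.

### 3.1 Regular models and clusters

Let $\theta$ lie in a Hilbert space, and let $S\ge1$. We call a model *$S$-regular* with *target margin* $g\colon\mathcal X\to[0,1]$ if there is $v$ with $\|v\|\le1$ such that, on the ball $\|\theta\|\le S$:

- **(R1)** $s_0\equiv0$, $\|\nabla s_\theta(x)\|\le1$, and $\nabla s_\theta(x)$ is 1-Lipschitz in $\theta$;
- **(R2)** $|\langle\theta,\nabla s_\theta(x)\rangle-s_\theta(x)|\le1$;
- **(R3)** $\mathbb E_\mu\,[\,g-y^*\langle v,\nabla s_\theta\rangle\,]_+\le1/(2S)$;
- **(R4)** $s_\theta$ is $\|\theta\|$-Lipschitz in $x$.

The basic case is a kernel model $s_\theta=\langle\theta,\Phi\rangle$, where $\Phi$ is 1-Lipschitz, $\|\Phi\|\le1$, and $y^*=\operatorname{sign}\langle v,\Phi\rangle$. It is regular for every $S$, with $g=|\langle v,\Phi\rangle|$. The model need only represent the clean decision boundary, and not the function $\rho(\cdot)$.

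Wide networks are also regular, under a tangent kernel condition like that of Nitanda et al. (2019) and Ji & Telgarsky (2020).

**Lemma 1.** *Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$, and let the activation $\varsigma$ satisfy $|\varsigma'|,|\varsigma''|\le1$. Suppose $y^*=\operatorname{sign}s^*$, where $s^*(x)=\mathbb E_{u\sim N(0,I)}[\varsigma'(\langle u,x\rangle)\langle V(u),x\rangle]$ and $\|V\|\le1$. For even $n$, let*

$$s_\theta(x)=\frac1{\sqrt n}\sum_{j=1}^nb_j\,\varsigma(\langle u_j+\theta_j,x\rangle),$$

*where for $j\le n/2$, $b_j=-b_{j+n/2}=1$ and the $u_j=u_{j+n/2}$ are independent standard Gaussians. If $n\ge\max\{2d,64S^4/\delta^2\}$, then with probability at least $1-\delta$ this model is $S$-regular, with $g=|s^*|$ and metric $5\|x-x'\|$.*

For $\gamma,h\in(0,1]$, a *$(\gamma,h)$-cluster* is a set $C$ on which $g\ge\gamma$, and such that $\mu|_C$ has conductance at least $h$. We say the classes are *$(\gamma,h,\epsilon_0)$-connected* if there are $(\gamma,h)$-clusters $C_\pm\subseteq\{y^*=\pm1\}$ with $\mu(C_+\cup C_-)\ge1-\epsilon_0$. The mass near the true boundary is measured by $\zeta(r)\doteq\mu(g<r)$.

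**Example 3.1 (generative models):** Suppose each class is the image of a standard Gaussian under a $\Lambda$-Lipschitz generator, with $\Lambda\ge1$, and the classes have margin $\gamma$ under $\Phi$. They are then $(\gamma,1/(2\Lambda),0)$-connected with $\zeta(\gamma)=0$, whatever the latent and ambient dimensions.

**Example 3.2 (affine halfspaces):** Suppose $\mu$ is log-concave on the unit ball, and $\Phi(x)=(x,1)/\sqrt2$. The sets $\{\pm\langle v,\Phi\rangle\ge\gamma\}$ are convex, so the classes are $(\gamma,1/2,\zeta(\gamma))$-connected for every $\gamma$. A univariate log-concave density is at most the reciprocal of its standard deviation, so $\zeta(r)\le2r/\operatorname{sd}\langle v,\Phi\rangle$.

**Example 3.3 (curved boundaries):** Suppose $\mu$ is uniform on $[0,1]^d$ and $y^*=\operatorname{sign}(x_d-p(x_1,\dots,x_{d-1}))$. Here $p$ is a polynomial of fixed degree with values in $[1/4,3/4]$ and coefficients of size $\operatorname{poly}(d)$. Let $\Phi$ list the monomials, suitably scaled. For $t\le1/8$, each set $\{\pm(x_d-p)\ge t\}$ is a Lipschitz image of the cube with Jacobian in $[1/8,3/4]$. Thus $\epsilon_0=2t$, while $t/\gamma$, $1/h$ and $\zeta(r)/r$ are at most $\operatorname{poly}(d)$.

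### 3.2 Connectivity does not rescue standard clipping

The following adapts the example of Long & Servedio (2010).

**Proposition 2.** *Pick $\rho\in(0,1/2)$ and a continuous $\psi\colon\mathbb R\to(0,1]$. Suppose $\psi(-m)\ge\psi(m)$ for $m\ge0$, and $(1-\rho)\psi(m)<\rho\psi(-m)$ for all large $m$. Then there are $t_0$ and a linear problem in $\mathbb R^2$, with equally likely $(\gamma,\gamma/2,0)$-connected classes and symmetric noise $\rho$, such that the following holds. For any $T$ and $\eta\le1/(40\sqrt{2T\log(6/\delta)})$, with probability at least $1-\delta$, the iterates (1) satisfy $\operatorname{err}(s_{\theta_t})\ge0.45$ for all $t_0/\eta\le t\le T$. The same holds for standard per-example clipping.*

The hypothesis covers the logistic loss, its Huberised version, and the generalised cross-entropy (Zhang & Sabuncu, 2018) with exponent below one. It also covers (2) whenever $\tau>(1-\rho)/\rho$.

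## 4 Learning with composite loss-based clipping

We now turn to the complementary range $1\le\tau<(1-\rho)/\rho$. Throughout, $\psi$ is given by (2), and

$$\beta\doteq1-(1+\tau)\rho>0.$$

### 4.1 From clipping to low-density separation

For a score $s$ with clean margin $m(x)=y^*(x)s(x)$, define the *effective weight*

$$W_s(x)\doteq(1-\rho(x))\,\psi(m(x))-\rho(x)\,\psi(-m(x)).$$

**Lemma 3.** *The derivative of $R$ at $s$ along a bounded function $u$ is $-\mathbb E_\mu[W_s\,y^*u]$. Further,*

$$\tfrac\beta4\,e^{-|m|}\le W_s\le\min\{1,e^{-m}\}.$$

Thus, under CL-clipping, noise reweights the clean examples without ever reversing their pull.

Fix a horizon $T$, a confidence $\delta\in(0,1)$ and a tolerance $a\in(0,1/20]$. Set

$$\eta\doteq\frac{a}{(2+\log\tau)\sqrt{2T\log(6/\delta)}},\qquad S\doteq\eta T,\qquad L\doteq1+\log S.\tag{4}$$

We assume that $S\ge1$ and that the model is $S$-regular. Write $s_t=s_{\theta_t}$ and $W_t=W_{s_t}$, and let $\operatorname{avg}_t$ denote the average over $0\le t<T$. Our rates are expressed through

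$$\mathcal E\doteq\inf_{0<r\le1}\Big\{\frac{L^2}{r^2S}+L\,\zeta(r)\Big\}.\tag{5}$$

Note that $S\propto\sqrt T$. If the classes have margin $\gamma$, then $\mathcal E\le L^2/(\gamma^2S)$. If they touch, with $\zeta(r)=O(r^\alpha)$, then $\mathcal E=\tilde O(S^{-\alpha/(2+\alpha)})$.

**Lemma 4.** *Let $B\doteq1+\max_{t\le T}\|\theta_t\|$. With probability at least $1-\delta$,*

$$\operatorname{avg}_t\mathbb E[W_tg]\le\frac BS,\qquad B(B-2)\le2LS\operatorname{avg}_t\mathbb E[W_t],\qquad\max_{t\le T}R(s_t)\le R(0)+2a.$$

*On this event, $B^2\le16S\mathcal E$ and $\operatorname{avg}_t\mathbb E[W_t]\le5\mathcal E$.*

A first consequence requires no connectivity at all.

**Theorem 5.** *Suppose $g\ge\gamma$ almost surely, and pick $\kappa\in(0,1/2)$. With probability at least $1-\delta$,*

$$\operatorname{avg}_t\ \mu\big(|s_t|\le\kappa\gamma\|\theta_t\|\big)\le\frac{72L}{\beta\gamma^2S^{1-2\kappa}}.$$

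So on *every* distribution with a margin, SGD finds a boundary that runs through a nearly empty band, almost half as wide as the true one. Whether this is the *right* band depends on what other gaps the data has.

### 4.2 Underfitting is all or nothing

The extent to which $s$ cuts a set $C$ is

$$\operatorname{split}_C(s)\doteq\min\{\mu(C\cap\{s\le0\}),\ \mu(C\cap\{s\ge0\})\}.$$

**Theorem 6.** *With probability at least $1-\delta$, simultaneously for all $\gamma,h$ and all $(\gamma,h)$-clusters $C$,*

$$\operatorname{avg}_t\ \operatorname{split}_C(s_t)\le\frac{174\,\mathcal E}{\beta\gamma h}.$$

If each class is a single cluster, four outcomes remain: $y^*$, $-y^*$, and the two constant classifiers. It now matters that the Huberisation is only *partial*. Let

$$q_\tau\doteq\varphi_\tau(1/2)/\varphi_\tau(0).$$

For the linear loss, $q_1=1/2$. For every $\tau>1$ we have $q_\tau<1/2$; e.g., $q_2\approx0.41$ and $q_{10}\approx0.21$. When $q>q_\tau$, the three wrong outcomes have higher risk than the initialisation, so SGD cannot end there. This yields our main result.

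**Theorem 7.** *Suppose the classes are $(\gamma,h,\epsilon_0)$-connected and $\Delta\doteq q-q_\tau>0$. Take $a=\Delta/10$. With probability at least $1-\delta$,*

$$\operatorname{avg}_t\ \operatorname{err}(s_t)\le\frac{2\epsilon_0}\Delta+\frac{736\,\tau\,\mathcal E}{\Delta\beta\gamma h}.$$

For instance, in Example 3.1, a uniformly random iterate has clean error $\tilde O\big(\tau\Lambda/(\Delta^2\beta\gamma^3\sqrt T)\big)$.

When the observed labels are balanced, *every* $\tau$ strictly between $1$ and $(1-\rho)/\rho$ succeeds, while larger $\tau$ can fail by Proposition 2. This confirms, for connected classes, the hypothesis of Menon et al. (2020) about intermediate thresholds.

Unbalanced labels can be handled by *label-balanced sampling*: toss a fair coin, and use the next example bearing that label. This costs at most $1/q$ draws per step on average.

**Corollary 8.** *Suppose the classes are $(\gamma,h,\epsilon_0)$-connected and $0<\Gamma\le q-\rho$. Run SGD with label-balanced sampling, $\tau=1+\Gamma$ and $a=(1/2-q_\tau)/10$, on an $(S/\Gamma)$-regular model. With probability at least $1-\delta$,*

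$$\operatorname{avg}_t\ \operatorname{err}(s_t)=O\Big(\frac{\epsilon_0}{\Gamma^3}+\frac{\mathcal E}{\Gamma^5\gamma h}\Big).$$

Here $a\ge\Gamma^2/90$. Hence in each of Examples 3.1–3.3, whenever $\rho<q$, clean error $\epsilon$ is reached in a number of steps polynomial in $1/\epsilon$, $1/(q-\rho)$ and the stated parameters.

### 4.3 Beyond the kernel regime

The same argument describes the landscape in an arbitrary norm. Let $\mathcal F$ be a normed space of scores in which each $s$ is bounded by $\|s\|$ and is $\|s\|$-Lipschitz. Suppose $y^*=\operatorname{sign}s^*$ with $\|s^*\|\le1$, and put $g=|s^*|$. Call $s$ *critical* if $R+\lambda\|\cdot\|$ has a non-negative one-sided derivative at $s$ in every direction.

**Proposition 9.** *Pick $\lambda\in(0,1]$, and define $L$ and $\mathcal E$ with $S=1/\lambda$. Every critical $s$ satisfies the bound of Theorem 6. Under the connectivity and balance hypotheses of Theorem 7, every critical $s$ with $R(s)\le R(0)$ also satisfies the bound of Theorem 7.*

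This applies to $\ell_1$-regularised combinations of Lipschitz features. It also applies to two-layer ReLU networks of unbounded width under the variation norm (Bach, 2017), which corresponds to weight decay on both layers and permits feature learning.

### 4.4 Relation to existing work

For Massart halfspaces under arbitrary marginals, efficient algorithms reach *noisy* error $\rho+\epsilon$ (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). This may be far above the Bayes error, and is essentially the best that efficient statistical query algorithms can guarantee (Nasser & Tiegel, 2022).

Bayes-optimal error is known for origin-centred halfspaces under log-concave marginals, or marginals whose planar projections have density bounded below near the origin (Awasthi et al., 2015; Diakonikolas et al., 2020; Zhang et al., 2020). It is also known for affine halfspaces under Gaussian marginals, at a cost depending on their bias (Diakonikolas et al., 2022; see also 2026). The closest of these works is Diakonikolas et al. (2020), who apply SGD to a sigmoid loss and analyse its stationary points in a plane. Their density condition excludes any gap between the classes, and need not survive a nonlinear feature map. Within their own settings, these specialised methods can have better rates than ours.

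Our ingredients have precedents. The positivity in Lemma 3 is a gradient form of the symmetry condition of Ghosh et al. (2015) and the asymmetry condition of Zhou et al. (2021). Lemma 4 follows the perceptron proof of Novikoff (1962), which was adapted to networks with convex losses by Brutzkus et al. (2018), Ji & Telgarsky (2020) and Frei et al. (2021). Connectivity underlies low-density separation (Chapelle & Zien, 2005), as well as the expansion analysis of self-training by Wei et al. (2021), which concerns global minimisers. Our contribution is to show that connectivity makes the non-convex *optimisation* tractable.

## 5 The limits of efficient learning

### 5.1 Both assumptions are needed

Could a different algorithm improve on the conditions of Corollary 8? A *statistical query* algorithm (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions of $(x,y)$, each reported up to an additive tolerance.

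**Theorem 10.** *Pick $0<q<\rho<1/2$ and an integer $k\ge1$. There is $\epsilon>0$ such that, for all large $d$, any algorithm making at most $d^k$ queries of tolerance $d^{-k}$ has expected clean error at least $\epsilon$ on some problem of each of the following types, with noise at most $\rho$:*

*(i) an instance of Example 3.2 in $\mathbb R^d$ with $\zeta(r)=O(r\sqrt d)$, whose rarer label has frequency $q\pm e^{-\Omega(d)}$;*

*(ii) a linear problem in $\mathbb R^{d+1}$ with $\zeta(r)=O(r\sqrt d)$ and balanced labels, in which each class consists of two log-concave pieces.*

The proof uses the moment-matching idea of Diakonikolas et al. (2022), who gave a quasi-polynomial lower bound for biased Gaussian halfspaces. We observe that the idea applies for every $q<\rho$. Together with Corollary 8, this locates the threshold for efficient learning of connected classes at $\rho=q$, and shows that CL-clipping reaches it.

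| Method | Classes | Noise | Clean error tends to zero? |
|---|---|---|---|
| Standard clipping | Connected | Any $\rho>0$ | × (Proposition 2) |
| CL-clipping, $\tau>(1-\rho)/\rho$ | Connected | Any $\rho>0$ | × (Proposition 2) |
| CL-clipping, $\tau=1+q-\rho$, balanced sampling | Connected | $\rho<q$ | ✓ (Corollary 8) |
| Any efficient statistical query method | Connected | $\rho>q$ | × (Theorem 10) |
| Any efficient statistical query method | Two pieces each | Any $\rho>0$ | × (Theorem 10) |

Table 1: Worst-case guarantees. Here $\rho$ bounds the noise, and $q$ is the frequency of the rarer observed label.

### 5.2 Discussion and implications

Table 1 collects our results, which come with three qualifications. First, they concern binary labels and fresh samples, and so do not address memorisation over many epochs. Second, our polynomial-time guarantee for networks is in the wide regime of Lemma 1. Proposition 9 goes further, but concerns criticality in function space and does not supply an algorithm. Third, we have not optimised the exponents.

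The results also suggest a diagnostic. When a sufficiently expressive model underfits with a partially Huberised loss, Theorem 6 predicts that its errors will concentrate on entire subpopulations, separated from the rest of their class by regions of low density.

## 6 Conclusion and future work

For connected classes, SGD with composite loss-based clipping recovers the clean classifier in polynomial time, up to the largest noise level that efficient statistical query algorithms can tolerate. Without connectivity, it errs on whole clusters. Natural next steps are a multiclass theory, where one must also control boundaries between two incorrect labels, and an analysis of SGD in the feature-learning regime.

## A Proofs of results

*Proof of Lemma 1.* Paired units cancel, so $s_0\equiv0$. The $j$th block of $\nabla s_\theta(x)$ is $n^{-1/2}b_j\varsigma'(\langle u_j+\theta_j,x\rangle)x$, so $\|\nabla s_\theta\|\le1$. The Hessian is block diagonal, with norm at most $n^{-1/2}$. This gives (R1). Taylor expansion of $s_0$ around $\theta$ bounds the left side of (R2) by $S^2/(2\sqrt n)\le1$.

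For (R3), take $v_j=b_jV(u_j)/\sqrt n$. Then $\langle v,\nabla s_0(x)\rangle$ is an average of $n/2$ independent variables in $[-1,1]$ with mean $s^*(x)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\mathbb E_\mu|\langle v,\nabla s_0\rangle-s^*|\le3/(\delta\sqrt n).$$

Replacing $\nabla s_0$ by $\nabla s_\theta$ adds at most $S/\sqrt n$. The total is at most $1/(2S)$, since $\sqrt n\ge8S^2/\delta$.

For (R4), let $U$ have rows $u_j$. An $\frac n2\times d$ standard Gaussian matrix has operator norm at most $\sqrt{n/2}+\sqrt d+t$ except with probability $e^{-t^2/2}$. Hence $\|U\|_{\rm op}\le3\sqrt n$ except with probability $e^{-n/4}\le\delta/2$. In that case,

$$\|\nabla s_\theta(x)-\nabla s_\theta(x')\|\le\Big(1+\frac{\|U\|_{\rm op}+S}{\sqrt n}\Big)\|x-x'\|\le5\|x-x'\|.$$

Now use $s_\theta=\int_0^1\langle\theta,\nabla s_{t\theta}\rangle\,dt$. □

*Proof of Proposition 2.* For $\gamma\le1/10$, let $u_1=(1,0)$, $u_2=(\gamma,5\gamma)$ and $u_3=(\gamma,-\gamma)$. With probability $1-\gamma$, draw $u$ from these points with weights $\frac14,\frac14,\frac12$. Otherwise, draw $u$ uniformly from the polygonal path $u_1u_2u_3$, whose length is at most 2. Let $x=y^*u$ for an independent fair sign $y^*$.

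The vector $v=(1,0)$ has margin $\gamma$. A 1-Lipschitz function needs path length $t'-t$ to pass from $t$ to $t'$, so each class has conductance at least $\gamma/2$.

Put $W(m)=(1-\rho)\psi(m)-\rho\psi(-m)$. Then $W>0$ on $[-1,0]$, and $W<0$ on some $[b,b+1]$ with $b\ge0$. Write $\theta=(\theta^1,\theta^2)$. The mean update direction $D(\theta)=\mathbb E[W(\langle\theta,u\rangle)u]$ satisfies, uniformly in $\theta$,

$$D^1=\tfrac14W(\theta^1)+O(\gamma),\qquad D^2/\gamma=\tfrac54W(\langle\theta,u_2\rangle)-\tfrac12W(\langle\theta,u_3\rangle)+O(\gamma).$$

As $\gamma\to0$, $D^2/\gamma\to\frac34W(0)>0$ uniformly on the box $[-1,b+1]\times[-1,b+3]$. We may thus fix $\gamma$ so that:

- $D^1>0$ when $\theta^1\in[-1,0]$;
- $D^1<0$ when $\theta^1\in[b,b+1]$;
- $D^2\ge d_0>0$ on the box.

By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$, both coordinates of $\theta_t-\eta\sum_{i<t}D(\theta_i)$ stay within $1/20$ of zero for all $t\le T$. Steps have length at most $1/40$, so a coordinate cannot then traverse a unit interval against its drift.

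Hence $-1<\theta_t^1<b+1$ and $\theta_t^2>-1$ throughout. Once $\eta t\ge t_0\doteq(b+4)/d_0$, the second coordinate has passed $b+3$, after which it stays above $b+2$. So $\langle\theta_t,u_3\rangle<0$, and the error is at least $(1-\gamma)/2\ge0.45$.

Standard clipping at threshold $\tau$ uses the weight $\min\{\sigma(-z),\tau/\|x\|\}\in(0,1]$. This is the Huberised weight at $u_1$. When $6\gamma\le\tau$, it is the logistic weight at $u_2$ and $u_3$. The three drift conditions therefore hold as before. □

*Proof of Lemma 3.* The derivative follows by conditioning on $x$. The last factor in (2) lies in $[1,\tau]$, so

$$W_s\ge(1-\rho(x)-\tau\rho(x))\,\sigma(m)\sigma(-m)\ge\tfrac\beta4e^{-|m|}.$$

Also, $W_s\le\psi(m)\le\sigma(-m)\le\min\{1,e^{-m}\}$. □

We record two consequences. For any $S\ge1$, we have $e^{-m}[m-\log S]_+\le1/(eS)$. Using this, and separately splitting on the event $\{g<r\}$, we obtain

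$$\mathbb E[W_sm]\le\log S\cdot\mathbb E[W_s]+\frac1{eS},\qquad\mathbb E[W_s]\le\frac{\mathbb E[W_sg]}r+\zeta(r).\tag{6}$$

*Proof of Lemma 4.* Write (1) as $\theta_{t+1}=\theta_t+\eta G_t$. Since $\|G_t\|\le1$, all iterates lie in the ball of radius $S$. The conditional mean of $G_t$ is

$$\bar G_t=\mathbb E_\mu[W_t\,y^*\nabla s_t]=-\nabla R(s_t).$$

Let $K=2+\log\tau$. As $\psi(z)\le\min\{1,\tau e^{-|z|}\}$, we have $|z|\psi(z)\le1+\log\tau$. So (R2) gives $|\langle G_t,\theta_t\rangle|\le K$. Both $|\langle G_t,v\rangle|$ and $|\langle G_t,\bar G_t\rangle|$ are at most 1.

Consider the three martingales $\eta\sum_{i<t}\langle G_i-\bar G_i,w_i\rangle$, with $w_i=v$, $w_i=\theta_i$ and $w_i=\bar G_i$. By the maximal Azuma–Hoeffding inequality, each leaves $[-a,a]$ by time $T$ with probability at most $2\exp(-a^2/(2K^2\eta^2T))=\delta/3$. Suppose that none does. Note also that $\eta^2T\le a$.

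*Correlation.* Since $0\le W_t\le1$, (R3) gives $\langle\bar G_t,v\rangle\ge\mathbb E[W_tg]-1/(2S)$. Summing,

$$B-1\ge\langle\theta_T,v\rangle\ge S\operatorname{avg}_t\mathbb E[W_tg]-\tfrac12-a,$$

which implies the first claim.

*Norm.* By (R2) and (6),

$$\langle\bar G_t,\theta_t\rangle\le\mathbb E[W_t(y^*s_t+1)]\le L\,\mathbb E[W_t]+\frac1{eS}.$$

The right side is non-negative. Hence for every $t\le T$,

$$\|\theta_t\|^2=\sum_{i<t}\big(2\eta\langle G_i,\theta_i\rangle+\eta^2\|G_i\|^2\big)\le2LS\operatorname{avg}_i\mathbb E[W_i]+\frac2e+3a.$$

As $2/e+3a\le1$ and $(B-1)^2-1=B(B-2)$, the second claim follows.

*Risk.* On each branch of (2), $|\psi'|\le1$. By (R1), $\nabla R$ is therefore 2-Lipschitz on the ball, and

$$R(s_{t+1})\le R(s_t)-\eta\langle\bar G_t,G_t\rangle+\eta^2.$$

Summing and dropping the terms $-\eta\|\bar G_t\|^2$ gives the third claim.

*Consequences.* Fix $r\in(0,1]$, and let $\mathcal E_r$ be the expression in braces in (5). By (6) and the first claim,

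$$\operatorname{avg}_t\mathbb E[W_t]\le\frac B{rS}+\zeta(r).\tag{7}$$

The second claim then gives $B^2\le(4L/r)B+2LS\zeta(r)$. Therefore

$$B^2\le16L^2/r^2+4LS\zeta(r)\le16S\mathcal E_r.$$

Both $1/(r^2S)$ and $\zeta(r)$ are at most $\mathcal E_r$, so the right side of (7) is at most $5\mathcal E_r$. Take the infimum over $r$. □

*Proof of Theorem 5.* Use Lemma 4 and (7) with $r=\gamma$, for which $\zeta(\gamma)=0$. We obtain $B(B-2)\le2LB/\gamma$, so $B\le2+2L/\gamma\le4L/\gamma$. Consequently,

$$\gamma\|\theta_t\|\le3+2\log S,\qquad\operatorname{avg}_t\mathbb E[W_t]\le\frac{4L}{\gamma^2S}.$$

On $\{|s_t|\le\kappa\gamma\|\theta_t\|\}$, Lemma 3 gives $W_t\ge\frac\beta4e^{-3/2}S^{-2\kappa}$. Apply Markov's inequality, and note that $16e^{3/2}\le72$. □

The remaining positive results use two deterministic inequalities.

**Lemma 11.** *Let $s$ be $\Lambda$-Lipschitz.*

*(i) For any $(\gamma,h)$-cluster $C$,*

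$$\operatorname{split}_C(s)\le\frac{4e\,(1+\Lambda)\,\mathbb E[W_sg]}{\beta\gamma h}.$$

*(ii) Under the connectivity and balance hypotheses of Theorem 7, if $R(s)\le R(0)+\Delta/2$, then*

$$\operatorname{err}(s)\le\frac2\Delta\Big(\epsilon_0+\operatorname{split}_{C_+}(s)+\operatorname{split}_{C_-}(s)+\frac{4\tau}\beta\mathbb E[W_s]\Big).$$

*Proof.* (i) Let $b=\mu(C\cap\{|s|<1\})$. On this set $W_sg\ge\beta\gamma/(4e)$, so $b\le4e\,\mathbb E[W_sg]/(\beta\gamma)$. Applying (3) to $s/\Lambda$,

$$\min\{\mu(C\cap\{s\le-1\}),\ \mu(C\cap\{s\ge1\})\}\le\frac{\Lambda b}{2h}.$$

This also holds trivially if $\Lambda=0$. Thus $\operatorname{split}_C(s)\le b+\Lambda b/(2h)\le(1+\Lambda)b/h$.

(ii) Let $\omega=\epsilon_0+\operatorname{split}_{C_+}(s)+\operatorname{split}_{C_-}(s)$. Outside a set of mass $\omega$, $\operatorname{sign}s$ agrees with one of the classifiers $y^*,-y^*,+1,-1$. If it is $y^*$, then $\operatorname{err}(s)\le\omega$ and we are done.

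Each of the other three disagrees with $y$ with probability at least $q$. In those cases, $\mathbb P(ys\le0)\ge q-\omega$. Now $\varphi_\tau\ge0$, and $\varphi_\tau(\sigma(z))\ge\varphi_\tau(0)-\tau e^{-|z|}$ for $z\le0$. Using $\varphi_\tau(0)\ge1$, $R(0)=\varphi_\tau(1/2)$ and Lemma 3,

$$q-\omega\le\frac{R(s)+\tau\,\mathbb E\,e^{-|s|}}{\varphi_\tau(0)}\le q_\tau+\frac\Delta2+\frac{4\tau}\beta\mathbb E[W_s].$$

So the bracket in (ii) is at least $\Delta/2$, and the claimed bound is at least 1. □

*Proof of Theorem 6.* By (R4), each $s_t$ is $(B-1)$-Lipschitz. On the event of Lemma 4, Lemma 11(i) gives

$$\operatorname{avg}_t\operatorname{split}_C(s_t)\le\frac{4eB^2}{\beta\gamma hS}\le\frac{64e\,\mathcal E}{\beta\gamma h}\le\frac{174\,\mathcal E}{\beta\gamma h}.\qquad\square$$

*Proof of Theorem 7.* On the same event, $R(s_t)\le R(0)+\Delta/5$ for all $t$. Average Lemma 11(ii) over $t$, using Theorem 6 and $\operatorname{avg}_t\mathbb E[W_t]\le5\mathcal E$. This gives

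$$\operatorname{avg}_t\operatorname{err}(s_t)\le\frac2\Delta\Big(\epsilon_0+\frac{348\,\mathcal E}{\beta\gamma h}+\frac{20\,\tau\,\mathcal E}\beta\Big).$$

The claim follows since $\gamma h\le1\le\tau$. □

*Proof of Corollary 8.* Primes denote quantities after balancing, so that $q'=1/2$. The density $d\mu'/d\mu$ lies in $[1/2,1/(2q)]$. Hence

$$h'\ge qh,\qquad\epsilon_0'\le\frac{\epsilon_0}{2q},\qquad\mathcal E'\le\frac{\mathcal E}{2q},\qquad\operatorname{err}\le2\operatorname{err}'.$$

Since $q\ge\Gamma$, the model is $S$-regular under $\mu'$. By Bayes' rule, the new noise is at most

$$\rho'=\frac{\rho(1-q)}{\rho(1-q)+q(1-\rho)}.$$

The denominator is at most $1/2$, so $1-2\rho'\ge2(q-\rho)\ge2\Gamma$. Thus $\beta'\ge1-(2+\Gamma)(\frac12-\Gamma)\ge\Gamma$. Finally, as $\Gamma\le1/2$,

$$\Delta'=\frac12-q_\tau=\frac{\Gamma-\log(1+\Gamma)}{2(1+\log(1+\Gamma))}\ge\frac{\Gamma^2}9.$$

Apply Theorem 7 to the balanced distribution. □

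*Proof of Proposition 9.* Criticality in the direction $s^*$ gives $\mathbb E[W_sg]\le\lambda$. Criticality in the direction $-s$ gives $\lambda\|s\|\le\mathbb E[W_sm]$. By (6) with $S=1/\lambda$, for every $r\in(0,1]$,

$$\mathbb E[W_s]\le\frac\lambda r+\zeta(r),\qquad\lambda(1+\|s\|)\le(L-1)\Big(\frac\lambda r+\zeta(r)\Big)+2\lambda.$$

Hence $\mathbb E[W_s]\le\mathcal E$ and $(1+\|s\|)\,\mathbb E[W_sg]\le2\mathcal E$. Apply Lemma 11 with $\Lambda=\|s\|$. □

*Proof of Theorem 10.* (i) Let $Z\sim N(0,1)$. For $t\ge1$, define

$$u(z)=(1-q)\,\mathbf 1\{z>t\}-p(z)\,\mathbf 1\{|z|\le1\},$$

where $p$ is the polynomial of degree below $8k$ for which $\mathbb E[u(Z)Z^j]=0$ for all $0\le j<8k$. These are linear equations for $p$, whose matrix is a fixed positive definite Gram matrix. Their right sides vanish as $t\to\infty$. We may thus fix $t$, independently of $d$, so that $|p|\le\min\{q,\rho-q\}$ on $[-1,1]$.

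For a unit vector $w\in\mathbb R^d$ and $z\sim N(0,I)$, put $u_w(z)=u(\langle w,z\rangle)$. Define

$$y_w^*(z)=-1\iff\langle w,z\rangle>t,\qquad\mathbb P_w(y=-1\mid z)=q+u_w(z).$$

The noise is at most $\rho$, and $\mathbb P_w(y=-1)=q$. Our instance conditions on $\|z\|\le2\sqrt d$ and sets $x=z/(2\sqrt d)$. The conditioning changes bounded expectations by $e^{-\Omega(d)}$. The resulting marginal is log-concave on the unit ball, and its one-dimensional projections have density $O(\sqrt d)$. So the instance is of the stated type.

Let $\mathbb P_0$ be the law with $z\sim N(0,I)$ under which $y=-1$ with probability $q$, independently of $z$. For a query $F$, before conditioning,

$$\mathbb E_wF-\mathbb E_0F=\langle u_w,H\rangle_{L^2},\qquad H\doteq F(\cdot,-1)-F(\cdot,1),\quad|H|\le2.$$

The Hermite coefficients of $u$ vanish below degree $8k$, and $|u|\le1$. Therefore $|\langle u_w,u_{w'}\rangle_{L^2}|\le\langle w,w'\rangle^{8k}$. For uniform $w'$, the right side has mean at most $(8k/d)^{4k}$. The Schur test for this kernel gives, for uniform $w$,

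$$\mathbb E\,\langle u_w,H\rangle_{L^2}^2\le4\,(8k/d)^{4k}.$$

Fix the algorithm's randomness, and answer its queries according to $\mathbb P_0$. The queries and the output $\hat y$ then do not depend on $w$. By Markov's inequality at level $d^{-k}/2$ and a union bound, all answers are valid for the conditioned instance, except for a fraction $16(8k)^{4k}d^{-k}=o(1)$ of directions $w$.

For each $z$, at most half of all directions have $y_w^*(z)=-1$. So $\hat y(z)$ is wrong for at least as large a fraction of directions as the prediction $+1$ is. Averaged over $w$, the algorithm's error is therefore at least $\mathbb P(Z>t)-o(1)$. Take $\epsilon=\mathbb P(Z>t)/4$, so that this error exceeds $2\epsilon$ for large $d$.

(ii) Replace $(x,y)$ by $\big(b\,(x,1)/\sqrt2,\ by\big)$ for an independent fair sign $b$. The labels are now balanced. The target is still linear, and the noise and $\zeta$ are unchanged. Each class has one log-concave piece for each value of $b$.

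Averaging over $b$ turns a query for the new problem into a query for the old one. Restricting a classifier to $b=1$ at most doubles its error. The claim therefore follows from the bound $2\epsilon$ in (i). □
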